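\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\inp}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\algname}[1]{\textsf{#1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Bridging the Gap in Heterogeneous Asynchronous Optimization\\ with One Descent Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An asynchronous method that averages the first stochastic gradients to arrive is biased toward the data of the fastest workers. \citet{tyurin2026} proved that one such method, \algname{Rennala SGD}, nevertheless keeps its homogeneous time complexity if the local functions are convex, smooth, have the same minimizers, and satisfy the Polyak--\L{}ojasiewicz condition. We give a simpler proof of this theorem with the same assumptions, stepsize and batch size. Each step is unbiased for the average of the functions in its own batch, and the descent inequality for this average gives the convergence recursion directly. The three external results behind the original proof are no longer imported: co-coercivity is not needed, quadratic growth follows from a single minimization, and the running time follows from a one-line count. The complete argument takes about a page. As a supplement, we derive the four accompanying lower bounds from one Gaussian calculation.
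\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:task}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},
\end{equation}
which is solved by $n$ parallel workers. Worker $i$ can compute stochastic gradients $\nabla f_i(x;\xi)$ of its own function only. Let $X$ be the solution set of \eqref{eq:task} and $D(x):=\min_{z\in X}\norm{x-z}$. The goal is a point $\bar x$ with $\E[D(\bar x)^2]\le\varepsilon$. The upper bound is proved under the following assumptions, which are Assumptions 1.2, 1.3, 1.4, 3.3 and 3.4 of \citet{tyurin2026}.

\begin{assumption}[Local smoothness]\label{a:smooth}
Every $f_i$ is differentiable and has an $L_{\max}$-Lipschitz gradient.
\end{assumption}
\begin{assumption}[Convexity]\label{a:convex}
Every $f_i$ is convex, and $X\neq\emptyset$.
\end{assumption}
\begin{assumption}[Noise]\label{a:noise}
For all $i$ and $x$, the vector $\nabla f_i(x;\xi)-\nabla f_i(x)$ has mean zero and expected squared norm at most $\sigma^2$.
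\end{assumption}
\begin{assumption}[Strong interpolation]\label{a:inter}
The set of minimizers of every $f_i$ equals $X$.
\end{assumption}
\begin{assumption}[Local Polyak--\L{}ojasiewicz (P\L) condition]\label{a:pl}
For some $\mu>0$ and all $i$ and $x$, we have $\norm{\nabla f_i(x)}^2\ge2\mu(f_i(x)-f_i^*)$, where $f_i^*:=\min f_i$.
\end{assumption}

\noindent\textbf{Notations.} We write $[n]:=\{1,\dots,n\}$, use the Euclidean norm and inner product, and denote the coordinate vectors by $e_i$. The starting point is $x^0$, and $R:=D(x^0)$. Logarithms are natural.

\subsection{Previous work}
\textbf{Time complexity and \algname{Rennala SGD}.} In the \emph{fixed computation model} \citep{mishchenko2022}, one stochastic gradient costs worker $i$ at most $\tau_i$ seconds, where $0<\tau_1\le\dots\le\tau_n$. \algname{Rennala SGD} \citep{tyurin2023} has a stepsize $\gamma$ and a parameter $S\ge0$. In iteration $k$, all workers compute stochastic gradients at $x^k$ until more than $S$ have arrived. Unfinished computations are then stopped, and
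\begin{equation}\label{eq:rennala}
x^{k+1}=x^k-\frac{\gamma}{N}\sum_{i=1}^n\sum_{j=1}^{B_i^k}\nabla f_i(x^k;\xi_{ij}^k),
\qquad N:=\sum_{i=1}^nB_i^k=\lfloor S\rfloor+1,
\end{equation}
where $B_i^k$ counts the gradients delivered by worker $i$. As in the analysis of \citet{tyurin2026}, the counts do not depend on the current samples. That is, given the past and the counts, the $\xi_{ij}^k$ are independent and have their prescribed distributions.

\smallskip\noindent\textbf{The gap and the known proof.} With equal $f_i$, the time complexity of \algname{Rennala SGD} depends on harmonic means of the $\tau_i$. With arbitrary $f_i$, the arithmetic mean is unavoidable \citep{tyurin2023}. The main theorem of \citet[Theorem~3.8]{tyurin2026} restores the harmonic means under Assumptions~\ref{a:smooth}--\ref{a:pl}. Its proof, the only one we know of, treats \eqref{eq:rennala} as a biased step. It expands the squared distance, separates the workers by Jensen's inequality, and applies co-coercivity \citep{nesterov2018} and a restricted secant inequality \citep{karimi2016} to each of them. The duration of an iteration is taken from \citet{freya2024}.

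\smallskip\noindent\textbf{Quadratic growth.} The secant inequality rests on the fact that the P\L{} condition implies quadratic growth. \citet{karimi2016} prove this with a gradient flow, and in retrospect they single it out as the difficult implication in their comparison of conditions \citep{karimi2026}. Another route applies the principle of \citet{ekeland1974}, through an error bound lemma of \citet{ioffe2000}, to the square root of the function \citep{dil2021,liao2024}. Our Lemma~\ref{lem:growth} is a finite-dimensional form of that second argument, in which the principle reduces to taking a minimizer.

\smallskip\noindent\textbf{Reweighted objectives and descent inequalities.} \citet{wang2020} showed that unequal amounts of local work make a federated method optimize a reweighted objective; see \citet{mahran2026} for a stepsize correction in asynchronous SGD. Gradient descent on a changing sequence of strongly convex functions was analyzed by \citet{rogozin2018}. The one-step inequality we use is classical, both without noise \citep{beck2009} and with noise \citep{lan2012}. Pairing it with quadratic growth at the \emph{new} iterate is the device of \citet{necoara2019} for the deterministic gradient method.

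\begin{quote}
\textbf{Main question:} Does the theorem require an analysis of biased gradients, or does it follow from the elementary analysis of one unbiased step?
\end{quote}

\subsection{Contributions}
\textbf{A simpler proof of the upper bound.} We prove the main theorem of \citet{tyurin2026} in full, with explicit constants (Theorem~\ref{thm:main}). The proof quotes no optimization result. Its ingredients are the classical ones credited above; our contribution is to show that, applied to the objective of the batch, they remove most steps of the known proof (Table~\ref{tab}).

\smallskip\noindent\textbf{One proof for four lower bounds.} Independently of this, we reprove Theorems 2.3, 3.2, 3.6 and 3.7 of the same paper together (Theorem~\ref{thm:lower}). We keep its hard instances and replace the quoted statistical results by a direct calculation.

\begin{table}[h]
\centering\small
\caption{What the two proofs of the upper bound require.}\label{tab}
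\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Task} & \textbf{\citet{tyurin2026}} & \textbf{This paper}\\
\midrule
Separate the workers' gradients & Jensen's inequality & not needed\\
Bound squared gradient norms & co-coercivity (quoted) & not needed\\
Pass from P\L{} to distances & secant inequality (quoted; gradient flow) & one minimization\\
Bound the time per iteration & a theorem of \citet{freya2024} (quoted) & $\lfloor a\rfloor>a-1$\\
\bottomrule
\end{tabular}
\end{table}

\section{The Step Is Unbiased for Its Own Batch}

\begin{theorem}[Upper Bound; \citealp{tyurin2026}, Theorem 3.8]\label{thm:main}
Under Assumptions~\ref{a:smooth}--\ref{a:pl}, fix $\varepsilon>0$ and run \algname{Rennala SGD} with $\gamma=1/L_{\max}$ and $S=4\sigma^2/(\mu L_{\max}\varepsilon)$. For all $K\ge0$,
\begin{equation}\label{eq:rate}
\E[D(x^K)^2]\le\frac\varepsilon2+\Big(1+\frac{\mu}{L_{\max}}\Big)^{-K}\Big(R^2-\frac\varepsilon2\Big).
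\end{equation}
In particular, $\E[D(x^K)^2]\le\varepsilon$ whenever $K\ge\frac{4L_{\max}}{\mu}\log\frac{R^2}{\varepsilon}$. In the fixed computation model, every iteration lasts at most
\begin{equation}\label{eq:iter}
\min_{m\in[n]}\bigg[\Big(\frac1m\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}\Big(1+\frac Sm\Big)\bigg]
\end{equation}
seconds. Hence the time needed to reach accuracy $\varepsilon$ is
\begin{equation}\label{eq:time}
\mathcal O\bigg(\min_{m\in[n]}\bigg[\Big(\frac1m\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}\Big(\frac{L_{\max}}{\mu}+\frac{\sigma^2}{m\varepsilon\mu^2}\Big)\bigg]\log\frac{R^2}{\varepsilon}\bigg).
\end{equation}
\end{theorem}

As usual, the asymptotic form \eqref{eq:time} is read for $R^2\ge2\varepsilon$, where rounding $K$ up costs only a constant factor. The other claims hold for every $R$.

The proof is in Appendix~\ref{app:main}. It works with the \emph{batch objective}
\begin{equation}\label{eq:F}
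F_k:=\sum_{i=1}^n\frac{B_i^k}{N}\,(f_i-f_i^*),
\end{equation}
for which \eqref{eq:rennala} is an unbiased stochastic gradient step. The P\L{} inequality is not linear in the function, but its consequence $2(f_i-f_i^*)\ge\mu D^2$ is, so it passes to $F_k$ whatever the weights are. (For uniform weights, this averaging appears in Appendix~G of \citet{tyurin2026}, outside the proof of the main theorem.) We then estimate the single number $F_k(x^{k+1})$ from both sides: from below by growth, and from above by the descent inequality. Only distances and a noise term remain, so it does not matter that $F_k$ changes with $k$.

\begin{quote}
\textbf{Takeaway 1:} \algname{Rennala SGD} is ordinary SGD on changing objectives, all of which vanish on $X$ and grow quadratically away from it.
\end{quote}

\begin{remark}
The proof of \eqref{eq:rate} needs growth only for $F_k$. Suppose that every $f_i$ is minimized on $X$, possibly also elsewhere, and that $2(f_i-f_i^*)\ge\mu_iD^2$ with $\mu_i\ge0$. Then \eqref{eq:rate} holds under Assumptions~\ref{a:smooth}--\ref{a:noise} as long as $\sum_iB_i^k\mu_i\ge N\mu$ in every iteration. Thus a fixed fraction of each batch may come from workers with $\mu_i=0$.
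\end{remark}

\section{One Calculation Gives the Four Lower Bounds}\label{sec:lower}

This section is not used in the proof of Theorem~\ref{thm:main}. Let $q_i:=\tau_i/\sum_{j}\tau_j$ and $\xi\sim\mathcal N(0,\sigma^2)$. We take the three families of \citet{tyurin2026} and leave only the signs of their parameter $\theta$ unknown:
\begin{center}\small
\begin{tabular}{@{}cllll@{}}
\toprule
 & Dimension & $f_i(x)$ & Parameter & Gradient noise\\
\midrule
(A) & $d=n$ & $\frac\mu2\norm{x}^2-n\mu\theta_ix_i$ & $\theta_i=\pm2\sqrt{\varepsilon q_i}$ & $\xi e_i$\\[2pt]
(B) & $d=n$ & $\frac{n\mu}2(x_i-\theta_i)^2$ & $\theta_i=\pm2\sqrt{\varepsilon q_i}$ & $\xi e_i$\\[2pt]
(C) & $d=1$ & $\frac{n\mu q_i}2(x-\theta)^2$ & $\theta=\pm2\sqrt{\varepsilon}$ & $\xi$\\
\bottomrule
\end{tabular}
\end{center}
In all three, $f(x)=\frac\mu2\norm{x-\theta}^2+\text{const}$ and $\norm\theta^2=4\varepsilon$. So $f$ is $\mu$-smooth and satisfies the P\L{} condition with constant $\mu$. Each $f_i$ is convex and $n\mu$-smooth, and Assumption~\ref{a:noise} holds.

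\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\mu,\sigma,\varepsilon>0$, and let worker $i$ spend exactly $\tau_i$ seconds per stochastic gradient. Fix one of the families \textup{(A)--(C)}, a randomized method that starts at $0$ and sees the instance only through stochastic gradients, and a time
\begin{equation}\label{eq:budget}
t\le\frac1{16}\Big(\frac1n\sum_{i=1}^n\tau_i\Big)\frac{\sigma^2}{n\mu^2\varepsilon}.
\end{equation}
For some choice of the signs, the output $\bar x$ at time $t$ satisfies $\E\norm{\bar x-\theta}^2\ge2\varepsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The four lower bounds of \citet{tyurin2026} follow with $c_0=1/16$.

\smallskip\noindent\textbf{Similarity (Theorem 2.3).} Let $\varepsilon\le\beta^2/(4\mu^2n^2)$. In (A), $n\mu\theta_i=\beta\varphi_i$ with $\varphi_i\in[-1,1]$, which is the form required there. The Hessians are equal, $\norm{\nabla f_i-\nabla f_j}^2\le2\beta^2$, and $\norm\theta^2\le\beta^2/(\mu^2n)$.

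\smallskip\noindent\textbf{Interpolation (Theorems 3.2, 3.6 and 3.7).} These theorems assume $n\mu<L_{\max}/2$ and $\varepsilon<0.01$, and they allow an initial distance of $10$. So (B) and (C) are admissible, after a translation if $x^0\ne0$. In (B), $\theta$ minimizes every $f_i$ (weak interpolation) and Assumption~\ref{a:pl} holds, which gives Theorems 3.2 and 3.6. In (C), Assumption~\ref{a:inter} holds, which gives Theorem 3.7.

\begin{quote}
\textbf{Takeaway 2:} Within the time \eqref{eq:budget}, flipping one sign moves the mean of all observations by at most one standard deviation. This accounts for all four lower bounds.
\end{quote}

\section{Conclusions}
Under strong interpolation and the local P\L{} condition, the guarantee for heterogeneous \algname{Rennala SGD} follows from one descent inequality for the batch objective. The proof also locates the role of these two assumptions: they make the batch objective vanish on the solution set and grow quadratically away from it. We have not revisited the lower bound in function values from Appendix~E of \citet{tyurin2026}, or the open problems posed in that paper.

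\begin{thebibliography}{99}\small
\bibitem[Assouad(1983)]{assouad1983} P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 296, 1983.
\bibitem[Beck and Teboulle(2009)]{beck2009} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM Journal on Imaging Sciences}, 2(1), 2009.
\bibitem[Drusvyatskiy et~al.(2021)]{dil2021} D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis. Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. \emph{Mathematical Programming}, 185, 2021. arXiv:1610.03446.
\bibitem[Ekeland(1974)]{ekeland1974} I.~Ekeland. On the variational principle. \emph{Journal of Mathematical Analysis and Applications}, 47, 1974.
\bibitem[Ioffe(2000)]{ioffe2000} A.~D. Ioffe. Metric regularity and subdifferential calculus. \emph{Russian Mathematical Surveys}, 55(3), 2000.
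\bibitem[Karimi et~al.(2016)]{karimi2016} H.~Karimi, J.~Nutini, and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition. In \emph{ECML PKDD}, 2016. arXiv:1608.04636.
\bibitem[Karimi et~al.(2026)]{karimi2026} H.~Karimi, J.~Nutini, and M.~Schmidt. The Polyak--\L{}ojasiewicz paper: A 10-year retrospective. arXiv:2611.17745, 2026.
\bibitem[Lan(2012)]{lan2012} G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 133, 2012.
\bibitem[Liao et~al.(2024)]{liao2024} F.-Y. Liao, L.~Ding, and Y.~Zheng. Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods. In \emph{L4DC}, 2024. arXiv:2312.16775.
\bibitem[Mahran et~al.(2026)]{mahran2026} A.~Mahran, A.~Maranjyan, and P.~Richt\'arik. Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity. arXiv:2605.13434, 2026.
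\bibitem[Mishchenko et~al.(2022)]{mishchenko2022} K.~Mishchenko, F.~Bach, M.~Even, and B.~Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. In \emph{NeurIPS}, 2022.
\bibitem[Necoara et~al.(2019)]{necoara2019} I.~Necoara, Yu.~Nesterov, and F.~Glineur. Linear convergence of first order methods for non-strongly convex optimization. \emph{Mathematical Programming}, 175, 2019. arXiv:1504.06298.
\bibitem[Nesterov(2018)]{nesterov2018} Yu.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem[Rogozin et~al.(2018)]{rogozin2018} A.~Rogozin, C.~A. Uribe, A.~Gasnikov, N.~Malkovsky, and A.~Nedi\'c. Optimal distributed optimization on slowly time-varying graphs. arXiv:1805.06045, 2018.
\bibitem[Tyurin(2026)]{tyurin2026} A.~Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.
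\bibitem[Tyurin and Richt\'arik(2023)]{tyurin2023} A.~Tyurin and P.~Richt\'arik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. In \emph{NeurIPS}, 2023.
\bibitem[Tyurin et~al.(2024)]{freya2024} A.~Tyurin, K.~Gruntkowska, and P.~Richt\'arik. Freya PAGE: First optimal time complexity for large-scale nonconvex finite-sum optimization with heterogeneous asynchronous computations. In \emph{NeurIPS}, 2024. arXiv:2405.15545.
\bibitem[Wang et~al.(2020)]{wang2020} J.~Wang, Q.~Liu, H.~Liang, G.~Joshi, and H.~V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. In \emph{NeurIPS}, 2020. arXiv:2007.07481.
\end{thebibliography}

\newpage
\appendix

\section{Proof of the Main Result}\label{app:main}

Write $L:=L_{\max}$. Integrating an $L$-Lipschitz gradient along a segment gives the descent inequality
\begin{equation}\label{eq:descent}
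F(y)\le F(x)+\inp{\nabla F(x)}{y-x}+\tfrac L2\norm{y-x}^2.
\end{equation}

\begin{lemma}\label{lem:growth}
Under the assumptions of Theorem~\ref{thm:main}, $2(f_i-f_i^*)\ge\mu D^2$ for all $i\in[n]$.
\end{lemma}

\begin{proof}
Let $u:=\sqrt{2(f_i-f_i^*)/\mu}$. Outside $X$, this function is positive and differentiable (Assumption~\ref{a:inter}), and $\norm{\nabla u}\ge1$ (Assumption~\ref{a:pl}). Fix $x\notin X$ and put $c:=u(x)/D(x)>0$. We must show that $c\ge1$.

The function $\phi(y):=u(y)+c\norm{y-x}$ is continuous and coercive, so it attains its minimum. On $X$ we have $\phi\ge cD(x)=\phi(x)$, so a minimizer $y$ can be chosen outside $X$. Minimality and the triangle inequality give $u(y')\ge u(y)-c\norm{y'-y}$ for all $y'$. Hence $c\ge\norm{\nabla u(y)}\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{One step.} Condition on the past and on the counts $B_i^k$. Write $x:=x^k$, $x^+:=x^{k+1}$ and $F:=F_k$, and let $z\in X$ be closest to $x$. The function $F$ in \eqref{eq:F} is convex and $L$-smooth, and $F(z)=0$. The step \eqref{eq:rennala} reads $L(x-x^+)=\nabla F(x)+\eta$, where $\eta$ is the average of $N>S$ independent centered errors. Thus $\E\eta=0$ and $\E\norm\eta^2\le\sigma^2/N\le\mu L\varepsilon/4$. Now
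\begin{align*}
\mu D(x^+)^2&\le2F(x^+)&&\text{by Lemma~\ref{lem:growth}}\\
&\le2\inp{\nabla F(x)}{x^+-z}+L\norm{x^+-x}^2&&\text{by \eqref{eq:descent} and }F(x)\le\inp{\nabla F(x)}{x-z}\\
&=L\norm{x-z}^2-L\norm{x^+-z}^2-2\inp{\eta}{x^+-z}&&\text{since }\nabla F(x)=L(x-x^+)-\eta.
\end{align*}
The vector $x^+-z$ is a constant minus $\eta/L$, so the term $-2\inp{\eta}{x^+-z}$ has mean $2\E\norm\eta^2/L\le\mu\varepsilon/2$. Also $\norm{x-z}=D(x)$ and $\norm{x^+-z}\ge D(x^+)$. Taking full expectations, we find that $r_k:=\E[D(x^k)^2]$ satisfies
\[
(L+\mu)\,r_{k+1}\le Lr_k+\frac{\mu\varepsilon}2,
\qquad\text{that is,}\qquad
r_{k+1}-\frac\varepsilon2\le\frac{L}{L+\mu}\Big(r_k-\frac\varepsilon2\Big).
\]
This proves \eqref{eq:rate}.

\smallskip\emph{Number of iterations.} If $R^2\le\varepsilon$, then \eqref{eq:rate} gives $r_K\le\varepsilon$ for all $K$. Otherwise let $a:=\varepsilon/R^2<1$. Lemma~\ref{lem:growth} and \eqref{eq:descent}, taken at the solution closest to $x^0$, give $\mu R^2\le2(f_1(x^0)-f_1^*)\le LR^2$. So $\mu\le L$ and $L/(L+\mu)\le e^{-\mu/(2L)}$. For $K\ge\frac{4L}\mu\log\frac1a$, \eqref{eq:rate} yields
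\[
r_K\le\frac\varepsilon2+a^2\Big(R^2-\frac\varepsilon2\Big)=\varepsilon-\frac\varepsilon2(1-a)^2\le\varepsilon.
\]

\emph{Time.} Take any $m\in[n]$ and put $t:=(S+m)/\sum_{i\le m}\tau_i^{-1}$. In $t$ seconds the first $m$ workers alone can deliver
\[
\sum_{i\le m}\lfloor t/\tau_i\rfloor>\sum_{i\le m}(t/\tau_i-1)=S
\]
gradients, so the iteration is over by then. This proves \eqref{eq:iter}. For $R^2\ge2\varepsilon$, multiplying \eqref{eq:iter} by $\big\lceil\frac{4L}\mu\log\frac{R^2}\varepsilon\big\rceil\le\frac{6L}\mu\log\frac{R^2}\varepsilon$ and substituting $S$ gives \eqref{eq:time}.
\end{proof}

\section{Proof of Lower Bounds}\label{app:lower}

We average over the signs, as in the method of \citet{assouad1983}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An answer of worker $i$ is a known function of the query point plus $(\xi-m_i)$ times a known unit vector. Here $m_i=n\mu\theta_i$ in (A) and (B), and $m_i=n\mu q_i\theta$ in (C). By time $t$, this worker gives at most $N_i:=\lfloor t/\tau_i\rfloor$ answers. Draw $N_i$ independent copies of $\xi-m_i$ for each $i$ in advance, and collect them in a vector $Y$. The run can be reconstructed from $Y$ and the internal randomness of the method, so $\bar x$ is a function of these two. By \eqref{eq:budget},
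\[
s_i:=4n^2\mu^2\varepsilon\,q_iN_i\le\sigma^2/4\qquad\text{for all }i\in[n].
\]

Choose the signs independently and uniformly. Fix a coordinate $j\in[d]$, put $a:=|\theta_j|$, and condition on the other signs and on the internal randomness. According as $\theta_j=\pm a$, the vector $Y$ has the law $\mathcal N(w\pm v,\sigma^2I)$ for fixed vectors $w$ and $v$. Denote the two densities by $p_\pm$. We have $\norm v^2=s_j$ in (A) and (B), and $\norm v^2=\sum_iq_is_i$ in (C). In each case $\norm v\le\sigma/2$.

If $v\neq0$, the densities cross on the hyperplane through $w$ orthogonal to $v$. Hence, with $Z\sim\mathcal N(0,1)$,
\[
\int\min\{p_+,p_-\}=\mathbb P\big(|Z|\ge\norm v/\sigma\big)\ge\mathbb P\big(|Z|\ge\tfrac12\big)\ge\tfrac12,
\]
because the density of $Z$ is below $\frac12$. If $v=0$, which includes the case of no observations, the integral is $1$. Since $(b-a)^2+(b+a)^2\ge2a^2$ for every real $b$, the conditional mean of $(\bar x_j-\theta_j)^2$ equals
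\[
\frac12\int\big[(\bar x_j-a)^2p_++(\bar x_j+a)^2p_-\big]\ge a^2\int\min\{p_+,p_-\}\ge\frac{a^2}2.
\]
Removing the conditioning and summing over $j$, we see that the average of $\E\norm{\bar x-\theta}^2$ over the signs is at least $\norm\theta^2/2=2\varepsilon$. So some choice of the signs has error at least $2\varepsilon$.
\end{proof}

\end{document}
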